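# The Optimal Rate of Agreement on Every Link in Constrained Consensus

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $m$ agents on a connected graph. Each holds a private closed convex set in $\mathbb R^n$, and the sets share a point of the unit ball. After $T$ rounds of communication, each agent must choose a point of its own set. For $m\ge100T$ and noiseless messages of unrestricted size, we prove that the smallest disagreement that can be guaranteed on every link is of order $\sqrt{\min\{n,T,\ln(m/T)\}}/T$. The lower bound holds for all randomized algorithms, already on graphs of maximum degree four. The best rate free of $m$ and $n$, namely $T^{-1/2}$, is attained with one projection per round and one extra scalar per message. For a sum of bounded convex costs over private subsets of the unit ball, we obtain $\epsilon$-agreement on every link and an average local cost at most $\epsilon$ above the optimum. The number of rounds is polynomial in $1/\epsilon$ and the logarithm of the maximum degree. Finally, on fixed graphs of bounded degree, coding preserves both size-independent guarantees, in expectation, under martingale link noise of bounded variance.**

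## I. Introduction

In the constrained consensus problem, the agents of a network look for a common point of convex sets that they hold privately. Nedić, Ozdaglar and Parrilo [11] solved it by alternating averaging and projection. Srivastava, Nedić and Stipanović [17] proved almost sure convergence over noisy links, for this problem and for the minimization of a sum of private costs. Convergence rates for problems with private sets were obtained later, for example in [10], [14]. These rates deteriorate as the network grows.

Some deterioration is unavoidable, because distant agents cannot agree before they hear from each other. This objection does not apply to neighbors. Agreement between neighbors is what keeps a formation together, and it is the constraint $x_i=x_j$ that appears in the usual distributed reformulation of an optimization problem. In clock synchronization, a guarantee of this kind is called the gradient property [5]. We ask how quickly agents with private constraints can agree across *every* link of an arbitrarily large network.

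Projected averaging can need order $m$ rounds to reach even constant accuracy on every link (Section II). The best general approach we know of is to partition the network at random into clusters of small diameter, solve the problem in each cluster, and average over the partition [3], [8], [9]. Applied to our problem with unrestricted messages, it gives disagreement $O(\ln m/T)$ after $T$ rounds.

Our main result, Theorem 4, determines the optimal guarantee. If the sets share a point of the unit ball, messages are noiseless and unrestricted, and $m\ge100T$, it is

$$\Theta\left(\frac{\sqrt{\min\{n,\;T,\;\ln(m/T)\}}}{T}\right).\tag{1}$$

Thus the size of the network costs at most a factor $\sqrt{\ln m}$. Moreover, $\Theta(\min\{\sqrt n/\epsilon,\,1/\epsilon^2\})$ rounds are necessary and sufficient for a small accuracy $\epsilon$ on networks of all sizes. The upper bounds need no interior point or regularity condition. The rate $T^{-1/2}$ is attained by a small change to projected averaging, while the other two regimes use large messages. We then give size-independent guarantees for optimization and for noisy links, on fixed graphs of bounded degree.

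Several ingredients have precedents. Spreading a monotone measure of progress is the principle of constraints consensus [2], [12]. Theorem 2 uses a Gaussian version of the Steiner point [1], [16]. The lower bound adapts Enflo's hypercube argument [4], and Section IV localizes the coding argument of Rajagopalan and Schulman [13]. The factor $\sqrt{\ln m}$ also occurs in the extension theorem of Johnson and Lindenstrauss [7], which does not impose individual convex constraints. We obtain it by a different argument, based on quadratic penalties.

Section II proves (1), Section III treats optimization, and Section IV treats noise. Section V concludes.

*Notation.* The norm is Euclidean and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. We write $P_Y[x]$ for the projection of $x$ on $Y$, and $\operatorname{dist}(x,Y)$ for its distance from $Y$. The graph distance is $d(i,j)$, the set of neighbors of $i$ is $N_i$, and $t_+=\max\{t,0\}$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

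## II. Constrained Consensus

The agents are the nodes of an undirected graph $G=(V,E)$ with $|V|=m$. Agent $i$ knows a set $X_i$, and $X=\bigcap_iX_i$. Unless stated otherwise, $G$ is fixed and connected.

With unit weights and no noise, the algorithm of [17] is

$$x_i(k+1)=P_{X_i}\Big[x_i(k)+\alpha(k+1)\sum_{j\in N_i}(x_j(k)-x_i(k))\Big].$$

To see its limitation, attach an agent $0$ with $X_0=\{1\}$ to the root of a complete binary tree of $m-1$ unconstrained agents that start at zero. Let $\alpha(k)\le1/3$ and $h(i)=2^{-d(0,i)}$. The sum $\sum_{j\in N_i}(h(j)-h(i))$ is zero at internal nodes of the tree and $1/m$ at its leaves. Induction gives $x_i(k)\le h(i)+k/m$. Hence the disagreement on the link of agent $0$ is at least $1/4$ for all $k\le m/4$.

Our first algorithm lets each agent choose whom to average with. Agent $i$ keeps a scalar $s_i$, which certifies progress toward $X$. It starts from $x_i(0)=P_{X_i}[0]$ and $s_i(0)=0$, and updates

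$$\begin{aligned}s_i(k+1)&=\max_{j\in N_i\cup\{i\}}\left\{\frac{s_i(k)+s_j(k)}2+\frac{\|x_i(k)-x_j(k)\|^2}4\right\},\\ x_i(k+1)&=P_{X_i}\left[\frac{x_i(k)+x_{j^*}(k)}2\right],\end{aligned}\tag{2}$$

where $j^*$ is the first maximizer in a fixed ordering.

### A. Model Assumptions

*Assumption 1:* The sets $X_i\subseteq\mathbb R^n$ are closed and convex, and $X$ contains a point $z$ with $\|z\|\le1$.

Any other bound on $\|z\|$ reduces to this one by scaling.

A *$T$-round algorithm* assigns to each agent an output $x_i\in X_i$ that depends only on the graph, on shared random variables, and on the sets $X_l$ with $d(i,l)\le T$. This covers every method that communicates for $T$ rounds, whatever its messages and local computations. We define

$$\mathcal E(m,n,T)=\inf_{\text{algorithms}}\ \sup_{G,\,(X_i)}\ \max_{\{i,j\}\in E}\mathbb E\|x_i-x_j\|,$$

where the supremum is over connected graphs on $m$ nodes and sets satisfying Assumption 1. Our algorithms are deterministic. Apart from numerical parameters, each agent uses only the part of the graph within distance $T$ of itself.

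### B. Preliminary Results

The first lemma describes one step of (2), from arbitrary states.

*Lemma 1:* For every $z\in X$ and every agent $i$, we have $s_i(k+1)\ge s_i(k)$ and

$$\|x_i(k+1)-z\|^2+s_i(k+1)\le\max_l\left\{\|x_l(k)-z\|^2+s_l(k)\right\}.\tag{3}$$

For every link $\{i,j\}$,

$$s_i(k+1)+s_j(k+1)\ge s_i(k)+s_j(k)+\tfrac12\|x_i(k)-x_j(k)\|^2.\tag{4}$$

*Proof:* The choice $j=i$ in (2) gives monotonicity. Nonexpansiveness of the projection and the parallelogram identity give

$$\|x_i(k+1)-z\|^2\le\tfrac12\|x_i(k)-z\|^2+\tfrac12\|x_{j^*}(k)-z\|^2-\tfrac14\|x_i(k)-x_{j^*}(k)\|^2.$$

Adding $s_i(k+1)$ proves (3). For (4), use the candidate $j$ in the maximum of agent $i$, use the candidate $i$ in that of agent $j$, and add. ■

The next lemma controls a penalized minimizer when the penalty weights change. The bound involves no regularity constant of the sets.

*Lemma 2:* Let $Y_1,\dots,Y_m$ be nonempty closed convex sets. Let $p$ minimize

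$$\|x\|^2+\sum_la_l^2\operatorname{dist}(x,Y_l)^2,$$

and let $p'$ be the minimizer for weights $a'_l$. With $\rho_l=\operatorname{dist}(p,Y_l)$ and $\rho_l'=\operatorname{dist}(p',Y_l)$, we have

$$\|p-p'\|^2\le\sum_l(a_l-a_l')^2\rho_l\rho_l'.$$

*Proof:* Put $e_l=p-P_{Y_l}[p]$. Optimality gives $p=-\sum_la_l^2e_l$. If $\rho_l>0$, then $e_l/\rho_l$ is a subgradient of $\operatorname{dist}(\cdot,Y_l)$ at $p$. So in all cases $\langle e_l,p'-p\rangle\le\rho_l(\rho_l'-\rho_l)$. The same relations hold with primed and unprimed quantities exchanged. Therefore

$$\begin{aligned}\|p-p'\|^2&=\langle p,p-p'\rangle+\langle p',p'-p\rangle\\&\le\sum_l\left[a_l^2\rho_l(\rho_l'-\rho_l)+a_l'^2\rho_l'(\rho_l-\rho_l')\right]\\&=\sum_l\left[(a_l-a_l')^2\rho_l\rho_l'-(a_l\rho_l-a_l'\rho_l')^2\right].\end{aligned}$$

Dropping the last square completes the proof. ■

### C. Upper bounds

We give one bound for each term in (1). The first also applies to time-varying graphs, with $N_i$ in (2) replaced by the current neighbors.

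*Theorem 1:* Let Assumption 1 hold, and run (2) on any sequence of undirected graphs $(V,E(k))$. Then for every pair $i,j$,

$$\sum_{k:\ \{i,j\}\in E(k)}\|x_i(k)-x_j(k)\|^2\le4.$$

On a fixed graph, the averages $\bar x_i=\frac1T\sum_{k<T}x_i(k)$ lie in $X_i$ and satisfy $\|\bar x_i-\bar x_j\|\le2/\sqrt T$ on every link.

*Proof:* Since $\|x_l(0)-z\|\le\|z\|\le1$, relation (3) gives $s_i(k)\le1$ for all $i$ and $k$. The sequence $s_i(k)+s_j(k)$ is nondecreasing, starts at zero, and is at most 2. Summing (4) proves the first claim. The second follows by convexity. ■

We will need a version with finite messages.

*Corollary 1:* Let Assumption 1 hold and $T\ge2$. In $T$ rounds, with broadcasts of $O(n\ln T)$ bits, the agents can compute points of their own sets that differ by at most $4/\sqrt T$ on every link.

*Proof:* Let $\eta=1/(5T)$. Before each step, round $x_i$ to the nearest point $\tilde x_i$ of an $\eta$-net of $3\mathbb B$, and round $s_i$ down to a multiple of $\eta$ in $[0,2]$. Apply (2) to the rounded values.

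As long as the maximum in (3) is at most 2, the states lie in these ranges, and rounding increases that maximum by at most $4\eta+\eta^2\le1/T$. It therefore stays at most 2 for $T$ steps. By (4),

$$\sum_{k<T}\|\tilde x_i(k)-\tilde x_j(k)\|^2\le2(4+2\eta T)\le9.$$

The averages of the unrounded points are feasible and differ by at most $3/\sqrt T+2\eta\le4/\sqrt T$. ■

*Theorem 2:* Under Assumption 1, there is a $T$-round algorithm with disagreement at most $3\sqrt n/T$ on every link.

*Proof:* Let $K_i(r)=\bigcap_{d(i,l)\le r}X_l$, and let $v$ be a centered Gaussian vector with covariance $I/n$. Agent $i$ outputs

$$x_i=\frac1T\sum_{r=1}^T\mathbb E\,P_{K_i(r)}[v]\in X_i.$$

Put $\phi_i(v)=\frac1{2T}\sum_{r=1}^T\operatorname{dist}(v,K_i(r))^2$. Gaussian integration by parts gives

$$x_i=-\mathbb E\nabla\phi_i(v)=-n\,\mathbb E[v\,\phi_i(v)].$$

For neighbors $i,j$, we have $z\in K_i(r+1)\subseteq K_j(r)$, and likewise with $i$ and $j$ exchanged. Shifting the index of summation gives $|\phi_i(v)-\phi_j(v)|\le\|v-z\|^2/(2T)$. Also $\mathbb E\|v\|^4\le3$. For any unit vector $e$, the Cauchy–Schwarz inequality now yields

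$$\langle x_i-x_j,e\rangle\le\frac n{2T}\left(\mathbb E\langle v,e\rangle^2\right)^{1/2}\left(\mathbb E\|v-z\|^4\right)^{1/2}\le\frac{(1+3^{1/4})^2\sqrt n}{2T}\le\frac{3\sqrt n}T.$$

■

The third bound depends only on the growth of balls in the graph. Each agent penalizes the constraints around it with weights that decay exponentially with distance, and averages over the reach of these weights.

*Theorem 3:* Let Assumption 1 hold, let $R\ge1$ be an integer, and let $b$ and $M\ge2$ be known to the agents. Suppose that every ball of radius $3R$ in $G$ has at most $b$ nodes, and every ball of radius $R/2$ has at least $b/M$ nodes. If $\Lambda:=2\ln M\le R$, there is a $4R$-round algorithm with disagreement at most $(7\sqrt\Lambda+15)/R$ on every link.

*Proof:* Set $\beta=\Lambda/R\le1$ and $\kappa=(b\Lambda)^{-1/2}$. Define

$$Y_l=\bigcap_{d(l,h)\le R}X_h,\qquad a_{il}(r)=\kappa\left(e^{\beta(r-d(i,l))}-1\right)_+.$$

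Let $p_i(r)$ minimize $\|x\|^2+\sum_la_{il}(r)^2\operatorname{dist}(x,Y_l)^2$. Let $p_i$ be the average of $p_i(r)$ over $r\in J=\{2R+1,\dots,3R\}$. Finally, put

$$u_{il}=(R-d(i,l))_+,\qquad U_i=\sum_lu_{il},\qquad\pi_{il}=u_{il}/U_i.$$

Agent $i$ outputs

$$x_i=\sum_l\pi_{il}P_{Y_l}[p_i].$$

This uses only sets within distance $4R$ of $i$. If $\pi_{il}>0$, then $Y_l\subseteq X_i$, so $x_i\in X_i$.

We first show that the penalty is small on average. Write the minimum value as $W_i(r)=\|p_i(r)\|^2+Q_i(r)$. Comparison with $z$ gives $0\le W_i(r)\le1$, so $\operatorname{dist}(p_i(r),Y_l)\le2$ for all $l$. Since $a_{il}(r-1)\le e^{-\beta}a_{il}(r)$, testing problem $r-1$ at $p_i(r)$ gives

$$W_i(r)-W_i(r-1)\ge(1-e^{-2\beta})Q_i(r)\ge\tfrac\beta2Q_i(r).$$

The left side telescopes, and we obtain

$$\frac1R\sum_{r\in J}Q_i(r)\le\frac2\Lambda.\tag{5}$$

Now let $i,j$ be neighbors. The numbers $a_{il}(r)+\kappa$ and $a_{jl}(r)+\kappa$ are within a factor $e^\beta\le1+2\beta$ of each other. Thus

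$$(a_{il}(r)-a_{jl}(r))^2\le8\beta^2\left(a_{il}(r)a_{jl}(r)+\kappa^2\right).$$

For $r\in J$, both weights vanish unless $d(i,l)\le3R$, which leaves at most $b$ indices. Lemma 2 gives

$$\|p_i(r)-p_j(r)\|^2\le8\beta^2\left(\frac{Q_i(r)+Q_j(r)}2+4b\kappa^2\right).$$

Averaging over $J$ and using (5),

$$\|p_i-p_j\|^2\le\frac{48\beta^2}\Lambda=\frac{48\Lambda}{R^2}.\tag{6}$$

It remains to account for the final projections. If $d(i,l)\le R$ and $r\in J$, then $a_{il}(r)\ge\kappa(M^2-1)\ge\kappa M^2/2$. By (5) and convexity,

$$\sum_{d(i,l)\le R}\operatorname{dist}(p_i,Y_l)^2\le\frac{8b}{M^4},\qquad\text{so}\qquad\sum_{d(i,l)\le R}\operatorname{dist}(p_i,Y_l)\le\frac{3b}{M^2}.\tag{7}$$

We also have $U_i,U_j\ge Rb/(2M)$, $|u_{il}-u_{jl}|\le1$ and $|U_i-U_j|\le b$. Hence

$$|\pi_{il}-\pi_{jl}|\le\frac1{U_i}+\frac{Rb}{U_iU_j}\le\frac{5M^2}{Rb}.\tag{8}$$

Both $(\pi_{il})_l$ and $(\pi_{jl})_l$ are probability vectors supported within distance $R$ of $i$. Therefore

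$$x_i-x_j=\sum_l(\pi_{il}-\pi_{jl})\left(P_{Y_l}[p_i]-p_i\right)+\sum_l\pi_{jl}\left(P_{Y_l}[p_i]-P_{Y_l}[p_j]\right).$$

The first sum has norm at most $15/R$ by (7) and (8). The second has norm at most $7\sqrt\Lambda/R$ by (6). ■

### D. The optimal rate

*Theorem 4:* There are absolute constants $c,C>0$ such that, for all $n,T\ge1$ and $m\ge100T$,

$$c\,\frac{\sqrt{\min\{n,T,\ln(m/T)\}}}T\le\mathcal E(m,n,T)\le C\,\frac{\sqrt{\min\{n,T,\ln(m/T)\}}}T.$$

The lower bound holds even if $G$ has maximum degree at most four, all sets lie in $\mathbb B$, and $X$ contains a ball of radius $1/8$.

*Proof:* For the upper bound, Theorems 1 and 2 cover the terms $T$ and $n$, and Theorem 1 covers $T<4$. For $T\ge4$, take $R=\lfloor T/4\rfloor\ge T/8$, $b=m$ and $M=2m/R$. The hypotheses on balls in Theorem 3 hold because $G$ is connected, and $\Lambda=O(\ln(m/T))$. If $\Lambda\le R$, that theorem gives the remaining bound. Otherwise $T=O(\ln(m/T))$, and Theorem 1 gives it.

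For the lower bound, we construct sets that appear consistent near every link but admit no slowly varying selection. Let $N$ be the largest power of two, possibly 1, with

$$N\le\min\{n,\;T,\;\log_2(m/(50T))\}.$$

It suffices to prove a bound $\Omega(\sqrt N/T)$.

We use the existence of cubic expanders [6]. For every power of two $N$, there is a connected graph $H$ on $\{1,\dots,N\}$, of maximum degree at most three, such that

$$\sum_a(g(a)-\bar g)^2\le C_0\sum_{\{a,a'\}\in H}(g(a)-g(a'))^2\tag{9}$$

for all real functions $g$. Here $\bar g$ is the mean of $g$ and $C_0$ is absolute. The cases $N=1,2$ are trivial.

Take *principal nodes* $(\omega,a)\in\{-1,1\}^N\times\{1,\dots,N\}$. Join $(\omega,a)$ to $(\omega,a')$ when $\{a,a'\}\in H$. Also join it to $(\omega^a,a)$, where $\omega^a$ is $\omega$ with coordinate $a$ reversed. Replace each edge by a path of length $L=\lceil24T/N\rceil\le25T/N$. The resulting graph is connected and has at most $2LN2^N\le m$ nodes. Attach a path to a subdivision node to reach exactly $m$ nodes. All degrees are at most four.

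Regard $\omega$ as a vector in $\mathbb R^n$ by padding with zeros. Give each principal node the set

$$X_{(\omega,a)}=\{x\in\mathbb B:\langle x,\omega\rangle\ge\sqrt N/2\},$$

and give all other nodes $\mathbb B$.

These sets have no common point, but no link can detect this. Fix a link, keep the sets within distance $T$ of its endpoints, and replace all others by $\mathbb B$. Any two retained principal nodes are within distance $3T$, so their sign vectors differ in at most $3T/L\le N/8$ coordinates. If $\tau$ is one retained sign vector, then $\langle\tau,\omega\rangle\ge3N/4$ for every retained $\omega$. All sets of the modified instance therefore contain the ball of radius $1/8$ around $\frac56\tau/\sqrt N$. If no principal node is retained, all sets equal $\mathbb B$.

Suppose an algorithm has expected disagreement at most $\epsilon$ on every link of every such modified instance. Let $x_v$ be the expected output of node $v$ in the modified instance of a link incident to $v$. By locality, $x_v$ does not depend on which link is used. By convexity, $x_v\in X_v$ and $\|x_v-x_w\|\le\epsilon$ on every link. Principal nodes that were joined by an edge therefore have points within $L\epsilon$ of each other.

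Let $g_l(a)$ be the average over $\omega$ of $\omega_l\,(x_{(\omega,a)})_l$. Feasibility and the two types of edges give, respectively,

$$\sum_{l=1}^Ng_l(a)\ge\frac{\sqrt N}2,\qquad|g_l(l)|\le\frac{L\epsilon}2,\qquad\sum_{l=1}^N(g_l(a)-g_l(a'))^2\le L^2\epsilon^2\quad\text{for }\{a,a'\}\in H.$$

Apply (9) to each $g_l$, keep only the term $a=l$ on the left, and sum over $l$. This gives $\sum_l(g_l(l)-\bar g_l)^2\le\frac32C_0NL^2\epsilon^2$. By Cauchy–Schwarz,

$$\frac{\sqrt N}2\le\sum_l\bar g_l\le NL\epsilon\left(\tfrac12+\sqrt{3C_0/2}\right).$$

Since $NL\le25T$, we conclude that $\epsilon=\Omega(\sqrt N/T)$. ■

## III. Distributed Optimization

We now give agent $i$ a private cost $f_i$ and consider

$$f^*=\min_{x\in X}\sum_{i=1}^mf_i(x).$$

An agent cannot in general locate the minimizer in a time independent of the network. We seek points $x_i\in X_i$ that nearly agree on every link and whose total local cost $\sum_if_i(x_i)$ is not much larger than $f^*$.

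### A. Assumptions and algorithm

*Assumption 2:*
1) The sets $X_i\subseteq\mathbb B$ are closed and convex, and $X$ is nonempty.
2) Each $f_i:X_i\to[0,1]$ is convex and continuous.
3) The degrees of $G$ are at most a known number $\Delta\ge2$.

For $\epsilon\in(0,1/2]$, define

$$\beta=\frac1\epsilon\ln\frac{20\Delta^{2+1/\epsilon}}{\epsilon^2},\qquad\theta=\frac\epsilon{36\beta^2},\qquad\psi(v)=\frac\epsilon\Delta\cosh(\beta\|v\|).$$

The algorithm has three phases.

1) Apply Corollary 1 for $\lceil16\beta^2\rceil$ rounds. This gives $u_i\in X_i$ with $\|u_i-u_j\|\le1/\beta\le\epsilon$ on every link.

2) Set $y_i(0)=u_i$. At each iteration, agent $i$ broadcasts the nearest point $\tilde y_i(k)$ to $y_i(k)$ in a $\theta$-net of $\mathbb B$, and computes

$$y_i(k+1)\in\arg\min_{x\in X_i}\Big\{f_i(x)+\frac12\sum_{j\in N_i}\psi\big(2x-\tilde y_i(k)-\tilde y_j(k)\big)\Big\}.\tag{10}$$

Stop after $\lceil(2/\theta)\ln(2/\epsilon)\rceil$ iterations. Call the final points $y_i$, and broadcast their roundings $\tilde y_i$.

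3) Mark each link with $\|\tilde y_i-\tilde y_j\|>2\epsilon$. Let $\chi_i=(1-\epsilon D_i)_+$, where $D_i$ is the distance from $i$ to the nearest endpoint of a marked link, or $\infty$ if there is none. Flooding one bit for $\lceil1/\epsilon\rceil$ rounds determines $\chi_i$. Output

$$x_i=\chi_iu_i+(1-\chi_i)y_i.$$

The second phase leaves very few links with large disagreement. The third repairs them using the result of the first.

### B. Preliminary Results

For $\mathbf y=(y_1,\dots,y_m)$, let

$$\Phi(\mathbf y)=\sum_if_i(y_i)+\sum_{\{i,j\}\in E}\psi(y_i-y_j).$$

*Lemma 3:* Under Assumption 2, iteration (10) satisfies

$$\Phi(\mathbf y(k+1))\le(1+\epsilon\theta)\left[(1-\theta)\Phi(\mathbf y(k))+\theta\left(f^*+\frac{\epsilon m}2\right)\right].$$

*Proof:* The function $\psi$ is even and convex, and $\nabla^2\psi\preceq\beta^2\psi I$. So $g(t)=\frac12[\psi(v+th)+\psi(v-th)]$ satisfies $g''\le\beta^2\|h\|^2g$ and $g'(0)=0$. Comparison with the corresponding differential equation gives

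$$\psi(v)\le\tfrac12\left[\psi(v+h)+\psi(v-h)\right]\le\cosh(\beta\|h\|)\,\psi(v).\tag{11}$$

Let $S(\mathbf w)$ be the sum over $i$ of the objectives in (10), evaluated at $w_i$. The contribution of link $\{i,j\}$ to $S(\mathbf w)$ is the middle expression of (11), with

$$v=w_i-w_j,\qquad h=w_i+w_j-\tilde y_i(k)-\tilde y_j(k).$$

In particular, $\Phi\le S$.

Let $x^*$ be optimal, and take $w_i=(1-\theta)y_i(k)+\theta x^*\in X_i$. Then $\|h\|\le6\theta$ on every link, and $\cosh(6\beta\theta)\le1+36\beta^2\theta^2=1+\epsilon\theta$. Since $f_i\ge0$,

$$\Phi(\mathbf y(k+1))\le S(\mathbf y(k+1))\le S(\mathbf w)\le(1+\epsilon\theta)\Phi(\mathbf w).$$

The claim follows from the convexity of $\Phi$ and the bound $\Phi(x^*,\dots,x^*)\le f^*+\epsilon m/2$. ■

### C. A guarantee independent of network size

*Theorem 5:* Under Assumption 2, the outputs satisfy $x_i\in X_i$,

$$\max_{\{i,j\}\in E}\|x_i-x_j\|\le5\epsilon,\qquad\sum_if_i(x_i)\le f^*+8\epsilon m.$$

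The algorithm takes $O(\epsilon^{-5}\ln^2\!\Delta\,\ln(1/\epsilon))$ rounds, with broadcasts of $O(n\ln(\Delta/\epsilon))$ bits.

*Proof:* Feasibility follows by convexity. The counts of rounds and bits follow from $\beta=O(\epsilon^{-2}\ln\Delta)$.

After the first phase, $\Phi(\mathbf u)\le2m$. The contraction factor in Lemma 3 is at most $1-(1-\epsilon)\theta\le1-\theta/2$. Since $f^*\le m$, the second phase ends with

$$\Phi(\mathbf y)\le\epsilon m+\frac{1+\epsilon}{1-\epsilon}\left(f^*+\frac{\epsilon m}2\right)\le f^*+7\epsilon m\le5m.\tag{12}$$

A marked link has $\|y_i-y_j\|>\epsilon$, so its contribution to $\Phi(\mathbf y)$ is at least

$$\frac\epsilon{2\Delta}e^{\beta\epsilon}=\frac{10\Delta^{1+1/\epsilon}}\epsilon.$$

By (12), at most $\epsilon m/(2\Delta^{1+1/\epsilon})$ links are marked. A ball of radius $1/\epsilon$ has at most $\Delta^{1+1/\epsilon}$ nodes, so at most $\epsilon m$ agents have $\chi_i>0$. The third phase thus adds at most $\epsilon m$ to the cost, which proves the cost bound.

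On a marked link, $x_i-x_j=u_i-u_j$. On an unmarked link, $\|y_i-y_j\|\le3\epsilon$, $|\chi_i-\chi_j|\le\epsilon$, and

$$x_i-x_j=\chi_i(u_i-u_j)+(1-\chi_i)(y_i-y_j)+(\chi_i-\chi_j)(u_j-y_j).$$

This has norm at most $3\epsilon+2\epsilon$. ■

## IV. Noisy Links

We return to the additive noise of [17], on a fixed graph. The agents now transmit coded signals of bounded norm. Making every transmission reliable by a union bound would reintroduce the size of the network, so errors must be corrected while the algorithm runs.

### A. Assumptions

*Assumption 3:*
1) The graph is fixed, its degrees are at most a known $\Delta\ge2$, and each agent can distinguish its incoming links.
2) In each round, each agent broadcasts a vector in $\mathbb B$. Agent $i$ receives the vector of its neighbor $j$ with additive error $\xi_{ij}(k+1)$.
3) For a known $\sigma$, we have $\mathbb E[\xi_{ij}(k+1)\mid\mathcal F_k]=0$ and $\mathbb E[\|\xi_{ij}(k+1)\|^2\mid\mathcal F_k]\le\sigma^2$, where $\mathcal F_k$ contains the past.

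Independence across links is not required.

### B. Preliminary Results

We use Schulman's tree codes [15]. For every finite alphabet $A$ with $|A|\ge2$, there is a causal encoding that emits one symbol per input symbol, from an alphabet of size $|A|^{O(1)}$, and has the following property. If two input strings of length $t$ first differ at position $t-h+1$, their encodings differ in at least $h/2$ of the last $h$ positions.

The next lemma follows the argument of [13]. We include the proof because we need an error bound for each agent that does not involve $m$.

*Lemma 4:* Let Assumption 3 hold. Consider a deterministic noiseless algorithm in which each agent broadcasts $n$ bits in each of $K$ rounds. It can be simulated in $O(K(1+\sigma^2)\ln\Delta)$ noisy rounds, so that any given agent recovers all its incoming messages with probability at least $1-2^{-K}$.

*Proof:* By a volume argument, $\mathbb B$ contains $2^n$ points at mutual distance at least $1/2$. Averaging $\lceil128(1+\sigma^2)\rceil$ receptions identifies such a point with conditional error probability at most $1/8$, by Chebyshev's inequality. Majority voting then transmits any symbol of $O(n)$ bits in $O((1+\sigma^2)\ln(1/q))$ rounds, with conditional error probability at most $q$ on each link. Call this a *step*. We use $6K$ steps, extending the original algorithm by dummy messages.

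Each agent keeps a stack of tentative outgoing messages. In each step it pushes, pops or waits, and broadcasts this operation through a tree code. Before acting, it reconstructs its neighbors' stacks by minimum-distance decoding of all symbols received so far.

Call a stack *supported* if, for each of its positions $r$, every reconstructed neighboring stack has at least $r-1$ entries, and entry $r$ is the message prescribed by those entries. An agent pops if its stack is unsupported. Otherwise it pushes the next prescribed message if the required entries are available, and waits if they are not.

Let $\ell_i$ be the length of the stack of agent $i$, and let $c_i$ be the length of its longest prefix that agrees with the noiseless execution. Put $Z_i=2c_i-\ell_i\le c_i$. Any operation changes $Z_i$ by at most one. Call $(i,t)$ *bad* if agent $i$ decodes some neighbor's operations incorrectly at step $t$. We claim that otherwise

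$$Z_i(t)\ge1+\min_{j\in N_i\cup\{i\}}Z_j(t-1).\tag{13}$$

With primes denoting values after the step, there are three cases.

1) The agent extends its correct prefix, or pops an entry beyond that prefix. Then $Z_i'=Z_i+1$.
2) Its stack is entirely correct, and it pops or waits. Then some neighbor has $c_j\le\ell_i'-1$, so $Z_j\le Z_i'-1$.
3) In the remaining case, the new stack is supported but entry $c_i'+1$ is wrong. Then some neighbor has $c_j\le c_i'-1$ and $\ell_j\ge\ell_i'-1$, so again $Z_j\le Z_i'-1$.

Tracing (13) backward gives a walk $i_1,\dots,i_t=i$, which may stay in place, such that

$$Z_i(t)\ge t-2\,\#\{r:(i_r,r)\text{ is bad}\}.$$

Suppose that every walk $i_1,\dots,i_{6K}=i$ has fewer than $K$ bad pairs. Then every neighbor $j$ of $i$ has $c_j(t)\ge K$ for $3K\le t<6K$. Also, fewer than $K$ of the last $3K$ steps are bad for $i$. A majority vote over these steps recovers the first $K$ messages of each neighbor.

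It remains to bound the probability that some such walk has at least $K$ bad pairs. A decoding error at step $t$ implies that, for some $h\ge1$, at least $h/4$ symbols were corrupted on one incoming link during steps $t-h,\dots,t-1$. Select the latest bad pair of the walk, then the latest one at a step at most $t-h$, and continue in this way. The resulting intervals are disjoint and have total length at least $K$. They contain at least $K/4$ corruptions at distinct steps.

There are at most $(\Delta+1)^{6K}$ walks, $(\Delta+1)^{6K}$ choices of the selected steps and their links, and $2^{6K}$ choices of the corrupted steps. The probability is therefore at most

$$\left(2(\Delta+1)^2\right)^{6K}q^{K/4}.$$

This is at most $2^{-K}$ when $q=\Delta^{-C_1}$ for a large absolute constant $C_1$. ■

### C. Agreement and optimization under noise

*Theorem 6:* Let Assumption 3 hold, and let $\epsilon,p\in(0,1/2]$.

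1) Under Assumption 1, in

$$O\left((1+\sigma^2)\ln\Delta\,\left[\epsilon^{-2}\ln(1/\epsilon)+\ln(1/p)\right]\right)$$

rounds the agents can compute $x_i\in X_i$ with $\Pr(\|x_i-x_j\|>\epsilon)\le p$ for each link.

2) Under Assumption 2, in $O((1+\sigma^2)\epsilon^{-5}\ln^5(\Delta/\epsilon))$ rounds they can compute $x_i\in X_i$ with $\mathbb E\|x_i-x_j\|\le\epsilon$ for each link and $\mathbb E\sum_if_i(x_i)\le f^*+\epsilon m$.

*Proof:* Split the messages of the noiseless algorithms into blocks of $n$ bits and apply Lemma 4. Each agent computes its output from the recovered messages, using default messages if the vote fails. Whatever these messages are, the output is a convex combination of points of $X_i$.

For the first claim, use Corollary 1 with $T=\lceil16/\epsilon^2\rceil$, and add dummy rounds so that $2^{-K}\le p/2$. Both endpoints of a link then have their noiseless outputs with probability at least $1-p$.

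For the second, use Theorem 5 with accuracy $\epsilon/16$, and ensure that $2^{-K}\le\epsilon/8$. Failures add at most $\epsilon/2$ to the expected disagreement of a link and at most $\epsilon m/8$ to the expected cost. ■

With $p=\epsilon$, the first claim gives expected disagreement at most $3\epsilon$ for sets in $\mathbb B$. By Theorem 4, such a guarantee for all $m$ and $n$ requires $\Omega(\epsilon^{-2})$ rounds when $\Delta\ge4$, even without noise. For fixed $\sigma$ and $\Delta\ge4$, the first claim with $p=\epsilon$ is therefore optimal up to a factor $\ln(1/\epsilon)$.

## V. Conclusion

We determined, up to absolute constants, the disagreement that agents with private convex constraints can guarantee on every link after $T\le m/100$ rounds of unrestricted noiseless communication. We also showed that agreement on each link, together with a near-optimal total local cost, can be reached over noisy links in a time that depends on neither the number of agents nor the dimension, when the graph is fixed and has bounded degree.

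Three questions remain open. We do not know whether the rates of Theorems 2 and 3 can be attained with one projection and one vector per round. We have no matching lower bound for the exponent in Theorem 5. Finally, Theorem 6 does not cover the time-varying graphs allowed in [17].

## References

[1] Y. Benyamini and J. Lindenstrauss, *Geometric nonlinear functional analysis*, American Mathematical Society, 2000.

[2] L. Carlone, V. Srivastava, F. Bullo, and G. Calafiore, *Distributed random convex programming via constraints consensus*, arXiv:1207.6226, 2012.

[3] M. Dinitz and Y. Nazari, *Distributed distance-bounded network design through distributed convex programming*, Proceedings of OPODIS, 2017.

[4] P. Enflo, *On the nonexistence of uniform homeomorphisms between $L_p$-spaces*, Arkiv för Matematik **8** (1969), 103–105.

[5] R. Fan and N. Lynch, *Gradient clock synchronization*, Distributed Computing **18** (2006), 255–266.

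[6] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bulletin of the American Mathematical Society **43** (2006), 439–561.

[7] W.B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemporary Mathematics **26** (1984), 189–206.

[8] F. Kuhn, T. Moscibroda, and R. Wattenhofer, *The price of being near-sighted*, Proceedings of SODA, 2006.

[9] G.L. Miller, R. Peng, and S.C. Xu, *Parallel graph decompositions using random shifts*, Proceedings of SPAA, 2013.

[10] A. Nedić and J. Liu, *Lyapunov approach to consensus problems*, arXiv:1407.7585, 2014.

[11] A. Nedić, A. Ozdaglar, and P.A. Parrilo, *Constrained consensus and optimization in multi-agent networks*, IEEE Transactions on Automatic Control **55** (2010), 922–938.

[12] G. Notarstefano and F. Bullo, *Distributed abstract optimization via constraints consensus: Theory and applications*, IEEE Transactions on Automatic Control **56** (2011), 2247–2261.

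[13] S. Rajagopalan and L.J. Schulman, *A coding theorem for distributed computation*, Proceedings of STOC, 1994, pp. 790–799.

[14] L. Romao, K. Margellos, G. Notarstefano, and A. Papachristodoulou, *Subgradient averaging for multi-agent optimisation with different constraint sets*, arXiv:1909.04351, 2019.

[15] L.J. Schulman, *Coding for interactive communication*, IEEE Transactions on Information Theory **42** (1996), 1745–1756.

[16] M. Sellke, *Chasing convex bodies optimally*, Proceedings of SODA, 2020.

[17] K. Srivastava, A. Nedić, and D.M. Stipanović, *Distributed constrained optimization over noisy networks*, Proceedings of the 49th IEEE Conference on Decision and Control, 2010.
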